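# Differentiating the Variational Maximizer Is Suboptimal: Exact Gradient Rates for Wide Rectified-Power Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transport estimates a Wasserstein gradient from $N$ particles by fitting a two-layer network to the variational form of the objective and differentiating the fit. Its analysis for infinite-dimensional games assigns this step a squared error of order $N^{-1/2}$ in every dimension. We ask: *How accurate is the differentiated maximizer, and how accurate can any estimator be?* We answer both questions for the $\chi^2$ objective on the unit ball of $\mathbb R^d$, with $d\ge2$ fixed, for infinitely wide squared-ReLU networks and dual solutions of bounded network norm. Even if the weight constraint is tuned with knowledge of the sample and the truth, the exact maximizer has worst-case squared error $\Theta\big(N^{-\frac35\cdot\frac{d+6}{2d+5}}\big)$. The minimax error is $\Theta\big(N^{-\frac{d+2}{2d+3}}\big)$, and a Sobolev version of the variational form attains it with the same networks. The usual maximizer is therefore polynomially suboptimal for every $d\ge2$ and slower than $N^{-1/2}$ for every $d\ge3$. We obtain both exact rates for all integer ReLU powers $k\ge2$, and a polynomial gap for ReLU itself.

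## 1 Introduction

Particle methods for games over probability measures must learn a velocity field from their own particles. The variational transport algorithm of [1] does this in two stages. It fits a two-layer network to the variational form of the objective, a step called variational form maximization (VFM), and then moves the particles along the gradient of that network. Sampling enters its convergence theorems through the mean squared error $\bar\varepsilon$ of this gradient. A bound on function values and a reverse Poincaré inequality are combined there to give $\bar\varepsilon=\mathcal O(N^{-1/2})$ [1, (4.3)], so that $\theta^{-4}$ particles yield $\bar\varepsilon=\mathcal O(\theta^2)$.

The fitting criterion, however, never looks at a derivative. This does no harm to kernel ridge regression, which is also optimal for derivatives when suitably tuned [7, 14]. Norm-controlled shallow networks are optimal or nearly optimal for function values [16, 22], so one might expect the same of them. *Does some choice of the weight constraint make the differentiated maximizer optimal, or at least accurate to order $N^{-1/2}$?*

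We settle this for the $\chi^2$ objective on the unit ball of $\mathbb R^d$, $d\ge2$, and infinitely wide networks with activation $u_+^k$. The case $k=2$ meets the assumptions of [1] on the activation, the function class and the conjugate functional. There are three contributions. (1) We construct targets with boundedly many neurons on which the maximizer is inaccurate for all constraint radii at once (Theorem 4.1). (2) For $k\ge2$ we prove a matching upper bound, without logarithmic factors (Theorem 4.3). It follows that optimally tuned VFM achieves $N^{-1/2}$ if and only if $d\le k^2-2$. (3) For $k\ge2$ we find the minimax rate, which is polynomially faster, and attain it by changing only the criterion (Theorem 4.4). We also show that the reverse Poincaré inequality fails on this class, and give its sharp replacement (Proposition 3.1).

These results concern the gradient error [1, (4.1)] of the exact maximizer [1, (3.4)], which the stochastic gradient routine of [1] is meant to approximate. They are not lower bounds on the final error of the game. The lower bound for VFM does not cover narrow networks or the Kullback–Leibler conjugate.

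**Related work.** Minimax score estimation has been studied under smoothness [21] and shape constraints [12], and [11] separates learning a law from learning its score. Those lower bounds apply to every estimator, whereas our main one separates a standard estimator from the optimum. Score matching can be less efficient than likelihood fitting [10]. Here a criterion of score-matching type [9] is the better one. A counterexample to Bernstein inequalities for ReLU networks appears in [8]. Such an example invalidates one way of bounding the gradient error, but says nothing about the error that the maximizer actually makes.

The closest precedents are lower bounds for the Lasso on specially constructed designs that hold for every tuning parameter [17, 23]. Our design is fixed by the activation, and we find the exact exponent. For $d=2$, VFM is an analogue of locally adaptive regression splines [15], and the minimax exponent agrees with the classical one for differentiation over Besov classes [5]. We know of no earlier determination of the gradient rate of optimally tuned norm-constrained networks.

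Two ideas are borrowed. Applying Bernstein's inequality to a dual certificate comes from spike deconvolution [6, 19]. Testing a variational inequality with a smoothed copy of its solution goes back to [3].

**Notations.** Fix integers $d\ge2$ and $k\ge1$, and put $q=d-1$ and $s=k+\frac12$. Let $\pi$ be the uniform law on the unit ball $\mathcal X\subset\mathbb R^d$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the uniform law on the unit sphere $\mathbb S$, whose Laplacian is $\Delta$. For a signed measure, $\|m\|_1$ is its total variation. A function on $\mathbb S$ is identified with its positively $k$-homogeneous extension. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and $k$ unless indicated, and $N$ is sufficiently large.

## 2 Problem Formulation and Wide Networks

### 2.1 From Finite to Infinite Width

The networks of [1] are
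$$f_\beta(x)=\frac1{\sqrt w}\sum_{i=1}^w b_i\,\sigma(\beta_i^\top x),\qquad b_i\in\{-1,1\},\qquad |\beta-\beta(0)|\le r. \tag{2.1}$$
The signs are drawn uniformly and then frozen, and the Gaussian initialization has $\mathbb E|\beta(0)|^2=1$.

Take $\sigma(u)=u_+^k$ and write $\sigma_\omega(x)=\sigma(\omega^\top x)$. For a signed measure $m$ on $\mathbb S$, define
$$\Phi m=\int\sigma_\omega\,\mathrm dm(\omega),\qquad \|f\|_{\mathcal V}=\min\{\|m\|_1:\Phi m=f\},\qquad \mathcal B_R=\{f:\|f\|_{\mathcal V}\le R\}.$$
This is the variation norm of [2], and $\mathcal V$ denotes the range of $\Phi$. Each $\mathcal B_R$ is convex and compact in the uniform norm.

For $k=2$, the derivative $\sigma'$ is Lipschitz and the members of $\mathcal B_R$ have $2R$-Lipschitz gradients, as Assumptions D.5 and 4.1 of [1] require. Homogeneity gives $\|f_\beta\|_{\mathcal V}\le|\beta|^2/\sqrt w$, and $\mathcal B_R$ is the wide limit of (2.1) when $r^2/\sqrt w\to R$. With $r$ fixed the class collapses to $\{0\}$. We allow every $R\ge0$.

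### 2.2 Measurement of Gradient Estimates

We use the objective
$$F(\mu)=\frac12\int\Big(\frac{\mathrm d\mu}{\mathrm d\pi}-1\Big)^2\mathrm d\pi=\sup_f\Big\{\int f\,\mathrm d\mu-F^*(f)\Big\},\qquad F^*(f)=\int\Big(f+\frac{f^2}2\Big)\mathrm d\pi .$$
Its conjugate is $1$-strongly convex and $1$-smooth in $L^2(\pi)$.

**Definition 2.1** (Targets and gradient error). Let $\mathcal G=\{g\in\mathcal B_{1/2}:\int g\,\mathrm d\pi=0\}$ and $\mathrm d\mu_g=(1+g)\,\mathrm d\pi$. The error of a vector field $v$ is
$$\mathcal E(v,g)=\int|v-\nabla g|^2\,\mathrm d\mu_g .$$

The density of $\mu_g$ lies in $[\frac12,\frac32]$. The dual solution at $\mu_g$ is $g$, so $\nabla g$ is the Wasserstein gradient field, and the expectation of $\mathcal E$ is the quantity $\bar\varepsilon$ of [1]. Below, $\widehat\mu$ is the empirical measure of $N$ independent particles from $\mu_g$.

## 3 Two Variational Estimators

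### 3.1 Variational Form Maximization

For $R\ge0$, let
$$\widehat f_R=\operatorname*{argmax}_{f\in\mathcal B_R}J(f),\qquad J(f)=\int f\,\mathrm d\widehat\mu-F^*(f). \tag{3.1}$$
The maximizer is unique by strict concavity. On $\mathcal B_R$, function values control gradients only with a loss in the exponent.

**Proposition 3.1** (Sharp interpolation). Every $f\in\mathcal V$ satisfies
$$\|\nabla f\|_{L^2(\pi)}\lesssim\|f\|_{L^2(\pi)}^{1-1/s}\,\|f\|_{\mathcal V}^{1/s}.$$
On $\mathcal B_1$, the exponent $1-1/s$ cannot be increased.

*Proof.* Given in §B. □

In particular, Assumption 4.1 of [1] does not imply a reverse Poincaré inequality with a uniform constant. The next proposition connects (3.1) with finite networks.

**Proposition 3.2** (Finite width). Let $k=2$, $w\ge3$ and $|\beta(0)|\le2$, and suppose that each sign occurs at least $w/3$ times. Put $R=(r+2)^2/\sqrt w$. Every maximizer $\widetilde f$ of $J$ over (2.1) satisfies
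$$\|\nabla\widetilde f-\nabla\widehat f_R\|_{L^2(\pi)}^2\lesssim(1+R)^2\,w^{-1/(2d+4)} .$$

*Proof.* Given in §B. □

### 3.2 A Sobolev Variational Form

On the sphere, define
$$A=I-\Delta,\qquad T_n=\exp(-A/n^2),\qquad A_n=n^2(I-T_n).$$
Thus $A_n$ behaves like $A$ up to frequency $n$ and is bounded beyond it. With $n=N^{1/(2s)}$, let
$$\check f=\operatorname*{argmax}_{f\in\mathcal B_{1/2}}\Big\{\int A_nf\,\mathrm d\widehat\mu-\int\Big(1+\frac f2\Big)A_nf\,\mathrm d\pi\Big\}. \tag{3.2}$$
Replacing $A_n$ by the identity recovers (3.1). As in score matching [9], the derivatives fall on the network, so only the particles are needed.

## 4 Main Results

The results involve two exponents,
$$\alpha_{\rm v}=\frac{2k-1}{2k+1}\cdot\frac{d+2k+2}{2d+2k+1},\qquad \alpha_*=\frac{d+2k-2}{2d+2k-1}.$$

### 4.1 A Lower Bound for Every Radius

**Theorem 4.1** (Lower bound for VFM). Let $k\ge1$ and $d\ge2$. There are $c>0$ and targets $g_N\in\mathcal G$, whose number of neurons depends only on $d$ and $k$, such that
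$$\mathbb P\Big(\inf_{R\ge0}\mathcal E(\nabla\widehat f_R,g_N)\ge cN^{-\alpha_{\rm v}}\Big)\to1\qquad\text{as }N\to\infty.$$

*Proof.* Given in §C.1. □

The infimum is inside the probability, so the radius may depend on both the sample and the target. The target consists of pairs of neurons with opposite signs and nearly equal directions. An accurate gradient estimate must resolve these pairs, which it can do only if the price that the constraint puts on a neuron is very low. At such a price, the maximizer also copies the sampling noise over a large band of lower frequencies.

**Corollary 4.2** (Finite networks and other divergences).

(i) For $k=2$, the lower bound holds simultaneously for all maximizers in Proposition 3.2 with $w\ge\big(N(1+R)^2\big)^{2d+4}$.

(ii) Let $F^*(f)=\int\Psi(f)\,\mathrm d\pi$, where $\Psi'(0)=1$ and $\Psi''$ is positive, bounded and Lipschitz. Theorem 4.1 holds for suitable $g_N\in\mathcal B_{1/2}$, with the probability measure $\Psi'(g_N)\pi$ in place of $\mu_{g_N}$ and with $c$ depending also on $\Psi$.

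*Proof.* Given in §C.2. □

### 4.2 The Exact Rate of the Tuned Maximizer

**Theorem 4.3** (Matching upper bound). Let $k\ge2$ and $d\ge2$. Put $a=d/(d+2k)$ and $\lambda=N^{-(d+2k+2)/(2d+2k+1)}$. The maximizer $\widehat f$ of $J(f)-a\lambda\|f\|_{\mathcal V}$ satisfies $\mathbb E\,\mathcal E(\nabla\widehat f,g)\lesssim N^{-\alpha_{\rm v}}$ for all $g\in\mathcal G$. Consequently,
$$\sup_{g\in\mathcal G}\ \mathbb E\inf_{R\ge0}\mathcal E(\nabla\widehat f_R,g)\asymp N^{-\alpha_{\rm v}} .$$

*Proof.* Given in §D. □

For $k=2$, this penalty is the wide limit of weight decay. Proposition 3.1 alone is too weak to give the theorem. The main step is to show that the positive and negative neurons of $\widehat f$ have only a bounded amount of cancellation at fine scales.

The inequality $\alpha_{\rm v}\ge\frac12$ simplifies to $4d\le4k^2-5$. Hence, for $k\ge2$, tuned VFM reaches $N^{-1/2}$ exactly when $d\le k^2-2$.

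### 4.3 The Minimax Rate

**Theorem 4.4** (Optimal gradient estimation). Let $k\ge2$ and $d\ge2$. With the infimum taken over all estimators of the vector field,
$$\inf_{\widehat v}\sup_{g\in\mathcal G}\mathbb E\,\mathcal E(\widehat v,g)\asymp\sup_{g\in\mathcal G}\mathbb E\,\mathcal E(\nabla\check f,g)\asymp N^{-\alpha_*}.$$
For $k=1$ and every $\delta>0$, we have $\sup_{g\in\mathcal G}\mathbb E\,\mathcal E(\nabla\check f,g)\lesssim_\delta N^{-1/3+\delta}$.

*Proof.* Given in §E. □

For $k\ge2$ we have $\alpha_*>\frac12$ and
$$\alpha_*-\alpha_{\rm v}=\frac{q(q+2)}{2s(q+s)(q+s+1)}>0.$$
For ReLU, $\alpha_{\rm v}=\frac{d+4}{3(2d+3)}<\frac13$, so the gap is again polynomial. The squared ReLU gives the following values.

| $d$ | $2$ | $3$ | $10$ | $d\to\infty$ |
|---|---|---|---|---|
| Tuned VFM, $\alpha_{\rm v}$ | $8/15$ | $27/55$ | $48/125$ | $3/10$ |
| Minimax, $\alpha_*$ | $4/7$ | $5/9$ | $12/23$ | $1/2$ |

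For this activation, the number of particles needed for $\bar\varepsilon\le\theta^2$ on $\mathcal G$ can be lowered from $\theta^{-4}$ to order $\theta^{-4+2/(d+2)}$, and no further. VFM needs order $\theta^{-2/\alpha_{\rm v}}$ particles, and this exponent tends to $20/3$ as $d$ grows.

## A Auxiliary Results

### A.1 Analysis on the Sphere

Let $P_\ell$ be the projection onto spherical harmonics of degree $\ell$. Its rank is $D_\ell\asymp(1+\ell)^{q-1}$, and $\|P_\ell\delta_\omega\|_2^2=D_\ell$. Write
$$\|f\|_{H^1}^2=\langle f,Af\rangle\asymp\sum_\ell(1+\ell)^2\|P_\ell f\|_2^2 .$$
With $a=d/(d+2k)$, polar coordinates give
$$\int ff'\,\mathrm d\pi=a\langle f,f'\rangle,\qquad\int\nabla f\cdot\nabla f'\,\mathrm d\pi=\frac d{d+2k-2}\langle f,(k^2-\Delta)f'\rangle. \tag{A.1}$$
Hence $\mathcal E(\nabla f,g)\asymp\|f-g\|_{H^1}^2$. We use three groups of standard facts.

**Spectrum of the activation** [2, Appendix D]. We have $\Phi=\sum_\ell\phi_\ell P_\ell$, where
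$$|\phi_\ell|\asymp(1+\ell)^{-s-q/2}\ \text{ if $\ell-k$ is odd},\qquad\phi_\ell=0\ \text{ if $\ell-k$ is even and positive}. \tag{A.2}$$
Therefore
$$\|P_\ell f\|_2^2\lesssim(1+\ell)^{-2s-1}\|f\|_{\mathcal V}^2,\qquad\sum_{\ell>j}\ell^2\|P_\ell f\|_2^2\lesssim j^{2-2s}\|f\|_{\mathcal V}^2\quad(j\ge1). \tag{A.3}$$
For a function or measure $u$, set
$$u^\circ(\omega)=\tfrac12\big(u(\omega)-(-1)^ku(-\omega)\big),\qquad u^\bullet=u-u^\circ.$$
The part $u^\circ$ retains the degrees with $\ell-k$ odd, and $\|m^\circ\|_1\le\|m\|_1$. If $f\in\mathcal V$, then $f^\bullet\in\mathcal V$ is a polynomial of degree at most $k$.

**Frequency cutoffs.** Fix a smooth nonincreasing $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For integers $j\ge1$, put
$$V_j=\sum_\ell\eta(\ell/j)P_\ell,\qquad Q_j=V_{2j}-V_j.$$
The $V_j$ are uniformly bounded on $L^\infty$ and from measures to $L^1$ [4, §2.6]. Since $V_j$ preserves polynomials of degree $j$, Jackson's theorem for $t_+^k$ on $[-1,1]$ and (A.3) give
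$$\|(I-V_j)\sigma_\omega\|_\infty\lesssim j^{-k},\qquad\|(I-V_j)\sigma_\omega\|_2\lesssim j^{-s}. \tag{A.4}$$
By Bernstein's inequality on great circles, a spherical polynomial $u$ of degree $j\ge1$ is $j\|u\|_\infty$-Lipschitz and satisfies $\|Au\|_\infty\lesssim j^2\|u\|_\infty$. The Lipschitz bound implies Nikolskii's inequality $\|u\|_\infty\lesssim j^{q/p}\|u\|_p$.

**Heat smoothing.** The operator $T_j$ has a positive kernel and is a contraction on measures and on $L^\infty$. For $j\ge1$, summing its eigenvalues gives
$$\|T_jm\|_2\lesssim j^{q/2}\|m\|_1,\qquad\|T_ju\|_\infty\lesssim j^{q/2}\|u\|_2. \tag{A.5}$$
On a closed $q$-manifold of nonnegative Ricci curvature, $t^{q/2}$ times the heat kernel at time $t$ is nondecreasing in $t$ [13]. Thus, pointwise,
$$T_jm\lesssim(j/n)^q\,T_nm\qquad(m\ge0,\ j\ge n\ge1). \tag{A.6}$$
The eigenvalue of $A_n$ at degree $\ell$ is comparable to $\min(1+\ell,n)^2$. Also $\|A_nu\|_\infty\le\min(\|Au\|_\infty,2n^2\|u\|_\infty)$.

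### A.2 The Sampling Noise

Define a signed measure $\xi$ on $\mathbb S$ by $\xi(u)=a^{-1}\int u\,\mathrm d(\widehat\mu-\mu_g)$. It is the mean of $N$ independent centered measures, each of total variation at most $2/a$. By (A.1),
$$J(f)/a=\xi(f)+\langle g,f\rangle-\tfrac12\|f\|_2^2. \tag{A.7}$$
In this subsection, $(B,\gamma)$ is either $(I,0)$ or $(A_n,2)$ with $n\ge1$, and $\|e\|_B^2=\langle e,Be\rangle$.

**Lemma A.1.** Put $Z_j=BQ_j\Phi\xi$. For $p\ge2$ and $j\le N$,
$$\big(\mathbb E\|Z_j\|_p^p\big)^{1/p}\lesssim_p\min(j,n)^\gamma j^{-s}N^{-1/2}. \tag{A.8}$$
For $j>N$, we have $\|B(I-V_j)\Phi\xi\|_\infty\lesssim n^\gamma N^{-k}$ for every sample.

*Proof.* All the kernels involved are symmetric, so $Z_j(\omega)=\xi(u)$ with $u=BQ_j\sigma_\omega$. Let $b=\min(j,n)^\gamma$. By (A.4) and the bounds on $A_n$, we have $\|u\|_2\lesssim bj^{-s}$ and $\|u\|_\infty\lesssim bj^{-k}$. Hence $\|u\|_p\lesssim bj^{-k-1/p}$. Rosenthal's inequality [18] gives
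$$(\mathbb E|\xi(u)|^p)^{1/p}\lesssim_pN^{-1/2}\|u\|_2+N^{-1+1/p}\|u\|_p\lesssim bj^{-s}N^{-1/2}\big(1+(j/N)^{1/2-1/p}\big).$$
Integrating the $p$th power over $\omega$ proves (A.8). The last claim follows from (A.4) and $\|\xi\|_1\le2/a$. □

**Lemma A.2.** Let $k\ge2$ and $k<L\le n\le N^{1/(2s)}$. There is a random variable $W\ge1$, each moment of which is bounded uniformly in $N,L,n$ and $g$, such that
$$|\xi(Be)|\le N^{-1/2}\Big(WL^{(q+\gamma)/2}\|e\|_B+\tfrac12L^{\gamma-s}\|e\|_{\mathcal V}\Big)\qquad\text{for all }e\in\mathcal V .$$

*Proof.* Let $j_0=2\lceil L\rceil$. Let $j$ run through the numbers $2^ij_0\le N$, and let $j_1$ be the next such number. Then $I=V_{j_0}+\sum_jQ_j+(I-V_{j_1})$.

*Low frequencies.* We have $|\xi(BV_{j_0}e)|\le\|B^{1/2}V_{j_0}\xi\|_2\|e\|_B$. The function $B^{1/2}V_{j_0}\xi$ is a mean of independent centered elements of $L^2$ of norm $\lesssim L^{(q+\gamma)/2}$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, its norm is $W_0N^{-1/2}L^{(q+\gamma)/2}$, where $W_0$ has bounded moments.

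*Middle frequencies.* Write $e=\Phi m$ with $\|m\|_1=\|e\|_{\mathcal V}$, and let $m_j=(V_{4j}-V_{j/2})m^\circ$. The degrees occurring in $Z_j$ lie in $(j,4j)$ and have $\ell-k$ odd, so $\xi(BQ_je)=\langle Z_j,m_j\rangle$. The degrees occurring in $m_j$ lie in $(L,8j)$. With $Y=L^{s+(q-\gamma)/2}\|e\|_B$, (A.2) gives
$$\|m_j\|_1\lesssim\|e\|_{\mathcal V},\qquad\|m_j\|_2\lesssim(j/L)^{s+q/2}\,Y .$$
Take $p=4(2s+q)$. Hölder's inequality yields
$$|\langle Z_j,m_j\rangle|\le\|Z_j\|_p\|m_j\|_1^{1-2/p}\|m_j\|_2^{2/p}\lesssim(j/L)^{1/4}\|Z_j\|_p\,\|e\|_{\mathcal V}^{1-2/p}Y^{2/p}.$$
Define $W_1$ by $\sum_j(j/L)^{1/4}\|Z_j\|_p=W_1N^{-1/2}L^{\gamma-s}$. Since $s-\gamma\ge\frac12$, applying (A.8) with any exponent at least $p$ bounds the corresponding moment of $W_1$ by a geometric series. By Young's inequality, the middle frequencies contribute at most
$$N^{-1/2}L^{\gamma-s}\big(\tfrac14\|e\|_{\mathcal V}+CW_1^{p/2}Y\big).$$

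*High frequencies.* These contribute at most $Cn^\gamma N^{-k}\|e\|_{\mathcal V}$. We have $n^\gamma\le n^sL^{\gamma-s}\le N^{1/2}L^{\gamma-s}$ and $k\ge2$. For large $N$, the contribution is therefore at most $\frac14N^{-1/2}L^{\gamma-s}\|e\|_{\mathcal V}$.

The lemma follows with $W=1+W_0+CW_1^{p/2}$. □

## B Proofs for Section 3

**Proof of Proposition 3.1.** By (A.3), for every $j\ge1$,
$$\|f\|_{H^1}^2\lesssim j^2\|f\|_2^2+j^{2-2s}\|f\|_{\mathcal V}^2.$$
For $f\neq0$, take $j=(\|f\|_{\mathcal V}/\|f\|_2)^{1/s}\ge1$. For sharpness, let $f_j=Q_j\sigma_\omega$ with $j$ large. Then $\|f_j\|_{\mathcal V}\lesssim1$, while (A.2) gives $\|f_j\|_2\asymp j^{-s}$ and $\|f_j\|_{H^1}\asymp j^{1-s}$. □

**Proof of Proposition 3.2.** The class (2.1) lies in $\mathcal B_R$. It contains $\Phi m$ whenever $m$ has at most $w/3$ atoms and $\|m\|_1\le R'=(r-2)_+^2/\sqrt w$. Note that $R-R'\le8\sqrt R\,w^{-1/4}$.

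Take a minimal measure for $\widehat f_R$, move it to a net of at most $w/3$ points and mesh $\lesssim w^{-1/q}$, and multiply it by $R'/R$. This gives a member of (2.1) at uniform distance $\lesssim(1+R)w^{-1/(d+2)}$ from $\widehat f_R$. On $\mathcal B_R$, the functional $J$ is $(2+R)$-Lipschitz in the uniform norm. Strong concavity therefore gives
$$\|\widetilde f-\widehat f_R\|_2^2\lesssim J(\widehat f_R)-J(\widetilde f)\lesssim(1+R)^2w^{-1/(d+2)}.$$
Now apply Proposition 3.1, with $1-1/s=\frac35\ge\frac12$. □

## C Proof of the Lower Bound

In §C and §D we use the scales
$$n=N^{\frac{q+2s+2}{4s(q+s+1)}},\qquad L=N^{\frac{s+1}{2s(q+s+1)}},\qquad\rho=N^{-\alpha_{\rm v}}.$$
They satisfy $L\le n$ and
$$n^{-2s}=N^{-1/2}L^{-s},\qquad\rho=n^{2-2s}=L^{q+2}/N. \tag{C.1}$$
Moreover, $n^{2s}$ is a power of $N$ with exponent strictly below one.

### C.1 Proof of Theorem 4.1

**The target.** Fix a finite $\frac1{4k}$-net $\mathcal N\subset\mathbb S$, in geodesic distance, that contains no antipodal pair. Let $M=|\mathcal N|$. For each $v\in\mathcal N$, choose $v'$ at distance $1/n$ from $v$. Set
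$$m_g=\frac1{4M}\sum_{v\in\mathcal N}(\delta_v-\delta_{v'}),\qquad g=\Phi m_g .$$
The measure $m_g$ has total mass zero and total variation at most $\frac12$, so $g\in\mathcal G$.

**The event.** Let $n'=\lceil c_1n\rceil$, where $c_1$ is fixed in Step 2, and let $\epsilon>0$ be a constant fixed last. Let $\Pi$ project onto the degrees $\ell\in[L,2L]$ with $\ell-k$ odd. Its rank is $D\asymp L^q$. We claim that, with probability tending to one,
$$\|(I-V_{n'})\Phi\xi\|_\infty\le\epsilon n^{-2s},\qquad\|\Pi\xi\|_2\ge c_2\sqrt{L^q/N}, \tag{C.2}$$
where $c_2>0$ does not depend on $\epsilon$.

By Lemma A.1 and Nikolskii's inequality, the expectation of the first norm is $\lesssim_pn^{q/p-s}N^{-1/2}+N^{-k}$ for large $p$. This is $o(n^{-2s})$ once $p$ is large enough.

For the second bound, write $\Pi\xi=N^{-1}\sum_iU_i$ with independent centered $U_i$, where $\|U_i\|_2^2\lesssim D$. Every $u$ in the range of $\Pi$ has $\operatorname{Var}_{\mu_g}(u)\asymp\operatorname{Var}_\pi(u)=a\|u\|_2^2$. Hence the covariance $\Sigma$ of $U_i$ has $D$ eigenvalues comparable to one. It follows that $\mathbb E\|\Pi\xi\|_2^2\asymp D/N$ and
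$$\operatorname{Var}\|\Pi\xi\|_2^2\le N^{-3}\,\mathbb E\|U_1\|_2^4+2N^{-2}\operatorname{tr}\Sigma^2=o(D^2/N^2).$$
The Markov and Chebyshev inequalities prove the claim.

The rest of the proof is deterministic. Assume (C.2), fix any $R\ge0$, and put $e=\widehat f_R-g$. Suppose, for a contradiction, that
$$\|e\|_{H^1}\le\epsilon\sqrt\rho=\epsilon n^{1-s}. \tag{C.3}$$

**The certificate.** Let $\widehat m$ be a minimal measure for $\widehat f_R$. Put $h=\Phi(\xi-e)$ and $\lambda=\|h\|_\infty$. By (A.7) and first-order optimality, $\widehat m$ maximizes $\int h\,\mathrm dm$ over $\|m\|_1\le R$. Hence $h=\lambda$ on the support of $\widehat m^+$ and $h=-\lambda$ on the support of $\widehat m^-$.

The numbers $h^\circ(\omega)\pm h^\bullet(\omega)$ equal $h(\omega)$ and $-(-1)^kh(-\omega)$. Both lie in $[-\lambda,\lambda]$, so
$$|h^\circ|\le G:=\lambda-|h^\bullet|. \tag{C.4}$$

**Step 1: an accurate estimate resolves each pair.** Fix $v\in\mathcal N$. Let $\zeta\ge0$ be a rescaled smooth bump with $\zeta(v)=1$, supported within distance $1/(2n)$ of $v$. For each integer $i\ge0$ it satisfies $\|A^i\zeta\|_2\lesssim_in^{2i-q/2}$. By interpolation,
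$$\sum_\ell(1+\ell)^{2s+q-2}\|P_\ell\zeta\|_2^2\lesssim n^{2s-2}.$$
Together with (A.2), (C.3) and the Cauchy–Schwarz inequality, this gives
$$\Big|\int\zeta\,\mathrm d(\widehat m-m_g)^\circ\Big|\lesssim n^{s-1}\|e\|_{H^1}\le\epsilon .$$
For large $N$, we have $\int\zeta\,\mathrm dm_g^\circ=1/(8M)$. Thus $\int\zeta\,\mathrm d\widehat m^\circ>0$ if $\epsilon$ is small.

Consequently, some $\omega$ in the support of $\zeta$ satisfies $h(\omega)=\lambda$ or $-(-1)^kh(-\omega)=\lambda$. In either case, (C.4) forces $h^\circ(\omega)=G(\omega)$. The same argument at $v'$ gives a point $\omega'$ with $h^\circ(\omega')=-G(\omega')\le0$. The distance between $\omega$ and $\omega'$ is at most $2/n$.

**Step 2: resolving the pairs makes the certificate small.** Put $\Lambda=\|h^\circ\|_\infty$. We show that
$$\Lambda\lesssim\epsilon n^{-2s}. \tag{C.5}$$
This is trivial if $\lambda=0$. Otherwise, $P=(\lambda^2-(h^\bullet)^2)/\lambda$ is a polynomial of degree at most $2k$ with $G\le P\le2G$. By Bernstein's inequality, some $v\in\mathcal N$ has $P(v)\ge\|P\|_\infty/2$. The point $\omega$ that Step 1 supplies for this $v$ then has $P(\omega)\ge\|P\|_\infty/4$, provided $n\ge4k$. Therefore
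$$h^\circ(\omega)-h^\circ(\omega')\ge G(\omega)\ge\|P\|_\infty/8\ge\Lambda/8 .$$

On the other hand, $V_{n'}h^\circ$ is $Cn'\Lambda$-Lipschitz. Fix $c_1$ so small that its values at $\omega$ and $\omega'$ differ by at most $\Lambda/16$. Since $V_{n'}$ preserves $h^\bullet$, we obtain
$$\Lambda\le32\,\|(I-V_{n'})h\|_\infty .$$
The contribution of $\xi$ to this norm is bounded in (C.2). By (A.4) and (C.3), the contribution of $e$ is at most
$$\sup_{z\in\mathbb S}|\langle e,(I-V_{n'})\sigma_z\rangle|\lesssim n^{-1}\|e\|_{H^1}\,n^{-s}\le\epsilon n^{-2s}.$$
This proves (C.5).

**Step 3: a small certificate forces overfitting.** We have $\Phi\Pi(\xi-e)=\Pi h^\circ$. By (A.2), (C.3), (C.5) and (C.1),
$$\|\Pi\xi\|_2\lesssim L^{s+q/2}\Lambda+L^{-1}\|e\|_{H^1}\lesssim\epsilon\sqrt{L^q/N}.$$
No constant here depends on $R$ or $\epsilon$. For small $\epsilon$ this contradicts (C.2). Hence, on the event (C.2), the inequality (C.3) fails for every $R$. □

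### C.2 Proof of Corollary 4.2

For (i), the bound in Proposition 3.2 is $\mathcal O(1/N)=o(\rho)$. The triangle inequality gives the claim.

For (ii), take $m_g=\frac1{8M}\sum_v(\delta_v-\tau\delta_{v'})$. At $\tau=1$ we have $\|g\|_\infty\lesssim1/n$, while $\sum_v\sigma_{v'}\gtrsim1$ on $\mathbb S$. Thus $g\ge0$ at $\tau=1-C/n$ and $g\le0$ at $\tau=1+C/n$. Some intermediate $\tau$ gives $\int\Psi'(g)\,\mathrm d\pi=1$. For large $N$ this density lies in $[\frac12,\frac32]$, which is all that the proof of (C.2) requires, and its dual solution is $g$.

The certificate is now $h=\Phi(\xi-\widetilde e)$, where, for $z\in\mathbb S$,
$$\widetilde e(z)=\frac da\int_0^1\Big[\Psi'\big(t^k\widehat f_R(z)\big)-\Psi'\big(t^kg(z)\big)\Big]t^{k+d-1}\,\mathrm dt .$$
Since $\Psi''$ is bounded and Lipschitz and $\nabla g$ is bounded, the chain rule gives $\|\widetilde e\|_{H^1}\lesssim_\Psi\|e\|_{H^1}$. Step 1 changes only in its constants. Steps 2 and 3 apply with $\widetilde e$ in place of $e$. □

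## D Proof of Theorem 4.3

The penalty level is $\lambda=n^{-2s}=N^{-1/2}L^{-s}$. Let $W$ be the larger of the two variables that Lemma A.2 provides. With $B=I$, that lemma shows that the penalized objective tends to $-\infty$ as $\|f\|_{\mathcal V}\to\infty$, so its maximizer $\widehat f$ exists. Put $e=\widehat f-g$. Optimality gives
$$\xi(f'-\widehat f)-\langle e,f'-\widehat f\rangle\le\lambda\big(\|f'\|_{\mathcal V}-\|\widehat f\|_{\mathcal V}\big)\qquad\text{for all }f'\in\mathcal V. \tag{D.1}$$

**Step 1: function values.** Taking $f'=g$ gives $\|e\|_2^2+\lambda\|e\|_{\mathcal V}\le\xi(e)+\lambda$. By Lemma A.2 and (C.1),
$$\|e\|_2^2+\lambda\|e\|_{\mathcal V}\le W^2L^q/N+2\lambda\le3W^2\rho/L^2. \tag{D.2}$$

**Step 2: frequencies up to $n$.** Let $m=\widehat m^\circ$, where $\widehat m$ is a minimal measure for $\widehat f$. Then $\|m\|_1\le\|\widehat f\|_{\mathcal V}$. Take
$$f'=\widehat f-(I-T_n)e=\Phi T_nm+T_n\widehat f^{\,\bullet}+(I-T_n)g .$$
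The middle term lies in a fixed finite-dimensional subspace of $\mathcal V$. Its variation norm is therefore $\lesssim\|\widehat f\|_2\lesssim W$, by (D.2). Hence $\|f'\|_{\mathcal V}\le\|T_nm\|_1+CW$.

Let $\Gamma=\|m\|_1-\|T_nm\|_1\ge0$ be the mass lost under smoothing. Multiply (D.1) by $n^2$ and use $n^2\lambda=\rho$ and Lemma A.2:
$$\|e\|_{A_n}^2+\rho\Gamma\le\xi(A_ne)+CW\rho\le W\sqrt\rho\,\|e\|_{A_n}+\tfrac12L^2\lambda\|e\|_{\mathcal V}+CW\rho .$$
With (D.2), this yields
$$\|e\|_{A_n}^2\lesssim W^2\rho,\qquad\Gamma\lesssim W^2. \tag{D.3}$$

**Step 3: frequencies above $n$.** Let $m_g$ be a minimal measure for $g$, so that $\Phi(m-m_g^\circ)=e^\circ$. Compare eigenvalues using (A.2), and then apply (A.5) and (D.3):
$$\|T_nm\|_2\lesssim\|T_nm_g^\circ\|_2+n^{s+q/2-1}\|e\|_{A_n}\lesssim Wn^{q/2}.$$

We transfer this bound to $u=T_n|m|$. We have $u\ge|T_nm|$ and $\int(u-|T_nm|)\le\Gamma$. Since $T_n=T_{\sqrt2n}^2$, (A.5) and (A.6) give $\|u\|_\infty\lesssim n^{q/2}\|u\|_2$. Hence
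$$\|u\|_2^2\le\|u\|_2\|T_nm\|_2+\|u\|_\infty\Gamma\lesssim W^2n^{q/2}\|u\|_2,$$
and so $\|u\|_2\lesssim W^2n^{q/2}$.

For $j\ge n$, another application of (A.6) gives
$$\|T_jm\|_2^2\le\int T_{j/\sqrt2}|m|\,\mathrm d|m|\lesssim(j/n)^q\|u\|_2^2\lesssim W^4j^q .$$
By (A.2), it follows that $\sum_{j<\ell\le2j}\ell^2\|P_\ell\widehat f\|_2^2\lesssim W^4j^{2-2s}$. Sum over $j=n,2n,4n,\dots$, and use (A.3) for $g$, to get
$$\sum_{\ell>n}\ell^2\|P_\ell e\|_2^2\lesssim W^4n^{2-2s}=W^4\rho .$$

Together with (D.3), this gives $\mathbb E\|e\|_{H^1}^2\lesssim\rho$. Finally, $\widehat f=\widehat f_R$ for $R=\|\widehat f\|_{\mathcal V}$, so the two-sided statement follows from Theorem 4.1. □

## E Proof of Theorem 4.4

In this section $n=N^{1/(2s)}$ and $L=N^{1/(2q+2s)}$. Then
$$L^{q+2}/N=N^{-1/2}L^{2-s}=N^{-\alpha_*}.$$

**Upper bound.** The criterion in (3.2) equals $a\big[\xi(A_nf)+\langle g,A_nf\rangle-\frac12\|f\|_{A_n}^2\big]$. Put $e=\check f-g$, so that $\|e\|_{\mathcal V}\le1$. First-order optimality and (A.3) give
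$$\|e\|_{A_n}^2\le\xi(A_ne),\qquad\|e\|_{H^1}^2\lesssim\|e\|_{A_n}^2+N^{-1+1/s}. \tag{E.1}$$

For $k\ge2$, Lemma A.2 gives $\|e\|_{A_n}^2\lesssim W^2N^{-\alpha_*}$. Since $s\ge2$, we also have $1-1/s\ge\alpha_*$. The upper bound follows.

For $k=1$, we have $n=N^{1/3}$ and $\xi(A_ne)\le\|A_n\Phi\xi\|_\infty$. Split this function into its $V_1$ part, its dyadic blocks and its tail. For large $p$, Lemma A.1 and Nikolskii's inequality give
$$\mathbb E\|A_n\Phi\xi\|_\infty\lesssim_pN^{-1/2}+N^{-1/2}\sum_{j=2^i\le N}\min(j,n)^2j^{q/p-3/2}+\frac{n^2}N\lesssim N^{-1/3+q/p}.$$
Choose $p\ge q/\delta$ and use (E.1).

**Lower bound.** Let $Y_1,\dots,Y_D$ be an orthonormal basis of harmonics with degrees $\ell\in[L,2L]$ and $\ell-k$ odd, so that $D\asymp L^q$. For $\tau\in\{-1,1\}^D$, put
$$g_\tau=cN^{-1/2}\sum_i\tau_iY_i.$$
These functions have mean zero. By (A.2),
$$\|g_\tau\|_{\mathcal V}\lesssim L^{s+q/2}\|g_\tau\|_2\lesssim cL^{s+q}N^{-1/2}=c .$$
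Thus $g_\tau\in\mathcal G$ for small $c$.

If two sign vectors differ in one coordinate, the corresponding laws have $\chi^2$ divergence at most $8c^2/N$. By Pinsker's inequality, their $N$-fold products are at total variation distance at most $2c$, which we may take to be at most $\frac12$. Assouad's lemma [20, Theorem 2.12] then shows that every estimator $\widehat\tau$ makes at least $D/4$ sign errors in expectation for some $\tau$.

By (A.1), the fields $\nabla Y_i$ are orthogonal in $L^2(\pi)$, with squared norms comparable to $L^2$. Given an estimator $\widehat v$, let $\widehat\tau_i$ be the sign of $\int\widehat v\cdot\nabla Y_i\,\mathrm d\pi$. Bessel's inequality gives
$$\mathcal E(\widehat v,g_\tau)\gtrsim\frac{L^2}N\,\#\{i:\widehat\tau_i\ne\tau_i\}.$$
The worst-case expected error is therefore $\gtrsim DL^2/N\asymp N^{-\alpha_*}$. □
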